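\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Poisson Versus Suppressed Fluctuations:\\
A Szeg\H{o}-Type Entropy Bound\\ for Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-correcting point process fluctuates less than a Poisson process at low
frequencies. We ask how well this property alone separates a process from the
Poisson one. For every stationary, locally square integrable point process of
unit intensity on $\RR^d$, we prove that its relative entropy rate with
respect to the Poisson process is at least
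$\Phi(I)-b\,(5+\frac32\ln^+\frac1b)$. Here $I$ is the Gaussian
(Kolmogorov--Szeg\H{o}) information in the sub-Poissonian part of the spectral
density on a centered cube of frequencies of volume $b$, and $\Phi(I)$ equals
$I$ for $I\le1$ and $1+\ln I$ for $I\ge1$. Both branches of $\Phi$ are best
possible as $b\to0$. In particular, finite entropy forces the logarithm of the
spectral density to be locally integrable. For two nonparametric classes of
ergodic alternatives we find the minimax error exponents in the limit
$b\to0$. On the line, among ergodic processes with bounded count variance, the
exponential self-correcting process is asymptotically least favorable as the
mean variance grows.
\end{abstract}

\section{Introduction}

Isham and Westcott \cite{IW} called a counting process $X_t$ self-correcting
if its intensity reacts to the stress $Y_t=Y_0+t-X_t$, rising when events are
overdue and falling when they are in excess. Throughout, the unit of length is
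chosen so that the mean intensity is 1.

\bigskip\noindent
{\bf Example 1.} Take the intensity $\exp(\vartheta Y_{t-})$ with
$\vartheta>0$. The variance of $X_t$ then stays bounded, while for the Poisson
process it equals $t$.

\bigskip

Dachian and Kutoyants \cite{DK}, following Ogata and Vere-Jones \cite{OV},
tested the Poisson hypothesis against such alternatives, with a known feedback
function and a small unknown $\vartheta$. In applications the feedback is a
guess. What the physical theory predicts is its effect, namely that slow
fluctuations of the counts are suppressed. Another mechanism might produce the
same effect and be much harder to detect. We therefore ask: {\sl how close to
the Poisson process can a point process be, if its fluctuations are suppressed
by a given amount?}

The question makes sense in any dimension. We work under the following
assumption.

\bigskip

{\bf Condition} ${\cal A}$. {\sl $X$ is a stationary point process on $\RR^d$
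of intensity $1$, and $\Ex X([0,1]^d)^2<\infty$.}

\bigskip

Let $\Pb^{(L)}$ be the law of $X$ in the cube $C_L=[0,L)^d$, and let
$\Pi_z^{(L)}$ be the law in $C_L$ of the Poisson process of intensity $z$.
Closeness to the Poisson process is measured by the relative entropy rate
$$
H=\lim_{L\to\infty}L^{-d}\,D\bigl(\Pb^{(L)}\,\|\,\Pi_1^{(L)}\bigr)
\in[0,\infty],
$$
where $D$ is the Kullback--Leibler divergence (see \cite{GZ} for the existence
of the limit). A test whose power tends to 1 has size at least
$\exp\{-(H+o(1))L^d\}$.

Fluctuations are described by the Bartlett spectrum $\Gamma$
\cite[Chapter 8]{DV}. This is the symmetric, translation bounded measure such
that, for smooth $g$ with compact support,
$$
\Var\sum_{x\in X}g(x)=\int|\hat g(\xi)|^2\,\Gamma({\rm d}\xi),\qquad
\hat g(\xi)=\int g(x)\,e^{-2\pi i\xi\cdot x}\dd x .
$$
The {\sl spectral density} $f$ is the density of the absolutely continuous
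part of $\Gamma$. For the Poisson process $f=1$. For $\kappa>0$ put
$B=[-\kappa/2,\kappa/2]^d$ and $b=\kappa^d$. We measure the suppression in the
band $B$ by
$$
I_\kappa=\int_B G(f(\xi))\dd\xi,\qquad
G(s)=\begin{cases}\frac12\,(s-1-\ln s),&0\le s\le1,\\ 0,&s>1.\end{cases}
$$
For $s\le 1$, $G(s)$ is the divergence of ${\cal N}(0,s)$ from
${\cal N}(0,1)$.

For a stationary sequence compared with Gaussian white noise, the analogue of
$H\ge I_\kappa$ follows from the Kolmogorov--Szeg\H{o} formula and the maximum
entropy property of the Gaussian law (Burg's theorem, see \cite{CC}). That
argument is not available for the Poisson law. The central limit theorem does
not replace it, because $f$ may be arbitrarily small. In fact the inequality
$H\ge I_\kappa$ is false for point processes, however narrow the band. We show
that the correct answer is given by the function
\begin{equation}\label{Phi}
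\Phi(I)=\min_{0<\theta\le1}\Bigl(\theta I+\ln\frac1\theta\Bigr)
=\begin{cases}I,&I\le1,\\ 1+\ln I,&I\ge1.\end{cases}
\end{equation}
Under Condition ${\cal A}$ alone, $H\ge\Phi(I_\kappa)$ up to an explicit error
that depends only on $b$ and vanishes with $b$ (Theorem~\ref{T1}). The bound
is attained in the limit $b\to0$ (Theorem~\ref{T2}). Up to one unit of
information per point, the Gaussian formula is thus correct. Beyond that, it
is cheaper for the process to gather in a fraction $\theta=1/I$ of space and
leave the rest empty. From these results we obtain the minimax error exponents
for narrow bands and ergodic alternatives (Theorem~\ref{T3}). Finally we
return to the line and to ergodic processes with bounded count variance. When
the mean variance is large, the process of Example~1 is asymptotically the
hardest of them to detect, and a variant of the likelihood ratio test of
\cite{DK} has asymptotically the best exponent (Theorem~\ref{T4}).

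Processes with small low frequency fluctuations are now studied under the name
{\sl hyperuniform} \cite{TS}, \cite{LR}, and a test of this property is given
in \cite{KLH}. Those whose spectrum vanishes on an open set are called
(generalized) {\sl stealthy} \cite{GL}. The earlier results closest to ours
are the following. Adhikari, Ghosh and Lebowitz \cite{AGL} showed that
spectral constraints make the entropy of a random field on a lattice
degenerate. Ariel and Diamant \cite{AD} proposed, on physical grounds, the
Gaussian formula as an entropy bound for particle systems. For Gibbs
processes, that formula is the Debye--H\"uckel approximation, which Kennedy
\cite{Ken} justified for weakly coupled charge symmetric Coulomb systems.
Bj\"orklund \cite{Bj} derived spectral limit theorems from a different,
dynamical notion of entropy. We do not know of an earlier inequality of
Szeg\H{o} type that holds for all point processes satisfying ${\cal A}$. Our
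proof starts from the classical sine-Gordon representation \cite{EL}. The key
inequality behind Theorem~\ref{T4} is due to Mermin \cite{Mer}.

\section{The Entropy Bound}

Put $\Phi(\infty)=\infty$ and
$$
\Delta(b)=b\,\Bigl(5+\frac32\ln^+\frac1b\Bigr).
$$

\begin{theorem}\label{T1}
Under Condition ${\cal A}$, for every $\kappa>0$,
\begin{equation}\label{main}
H\ge\Phi(I_\kappa)-\Delta(b).
\end{equation}
Moreover, for every $\varepsilon\in(0,1)$ there is $b_0>0$, depending only on
$\varepsilon$, such that for $b\le b_0$
\begin{equation}\label{fine}
H\ge(1-\varepsilon)\,\Phi(I_\kappa)-\varepsilon b .
\end{equation}
\end{theorem}

The second inequality is the useful one when $I_\kappa$ is of order $b$. The
first holds for wide bands too, and so has the following consequence.

\begin{corollary}
If Condition ${\cal A}$ holds and $H<\infty$, then $\ln f$ is locally
integrable. In particular, $H=\infty$ whenever $f$ vanishes on a set of
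positive measure, as it does for stealthy processes and for processes with
purely singular spectrum.
\end{corollary}

Indeed, $\ln^+f\le f$ and $\ln^-f\le2G(f)+1$.

\bigskip\noindent
{\bf Proof of Theorem \ref{T1}.}
Let ${\cal Q}$ be the set of continuous even functions $q\ge0$ on $\RR^d$ that
vanish outside $B$. Let $L\to\infty$ through values for which $M=\kappa L$ is
an integer. For $q\in{\cal Q}$ define the weighted periodogram
$$
Q_L(q)=\frac1{L^d}\sum_{\xi\in L^{-1}\ZZ^d,\ \xi\ne0}q(\xi)\,
|\hat X_L(\xi)|^2,\qquad
\hat X_L(\xi)=\sum_{x\in X\cap C_L}e^{-2\pi i\xi\cdot x}.
$$
Writing $\Ex_z$ for the expectation under $\Pi_z^{(L)}$, put
$$
F(q)=\frac12\int\ln(1+q(\xi))\dd\xi,\qquad
R_z(q)=\liminf_{L\to\infty}\Bigl(-L^{-d}\ln\Ex_z\,e^{-Q_L(q)/2}\Bigr).
$$
We first reduce the theorem to a lower bound for $R_z(q)$.

\begin{lemma}\label{L1}
We have $\limsup L^{-d}\,\Ex Q_L(q)\le\int q\dd\Gamma$. If $X$ is ergodic and
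$c>\int q\dd\Gamma$, then $\Pb\{Q_L(q)\le cL^d\}\to1$.
\end{lemma}

\noindent{\bf Proof.} Fix $\delta>0$. There is a real smooth $g$ with compact
support such that $|\hat g|^2\ge q$ and
$\int|\hat g|^2\dd\Gamma<\int q\dd\Gamma+\delta$. To find it, first take a
Schwartz function with these properties and with $|\hat g|^2>q$ on $B$, and
then truncate it smoothly. Let $Z(x)=\int g(x-y)\,(X({\rm d}y)-{\rm d}y)$. Let
$Z_L$ be the same field computed from the periodic extension of $X\cap C_L$.
By Parseval's identity, $Q_L(q)\le\int_{C_L}Z_L^2$. The two fields have
bounded second moments, and they agree in $C_L$ outside a boundary layer of
volume $O(L^{d-1})$. Since $Z$ is stationary and
$\Ex Z(0)^2=\int|\hat g|^2\dd\Gamma$, the first claim follows. The second
follows from the ergodic theorem applied to $Z^2$. \hfill$\Box$

\bigskip

We have
$D(\Pb^{(L)}\|\Pi^{(L)}_z)=D(\Pb^{(L)}\|\Pi^{(L)}_1)+L^d(z-1-\ln z)$. By the
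Gibbs variational inequality, the left side is at least
$-\frac12\Ex Q_L(q)-\ln\Ex_z e^{-Q_L(q)/2}$. Hence, for all $z>0$ and
$q\in{\cal Q}$,
\begin{equation}\label{var}
H\ge R_z(q)-(z-1-\ln z)-\frac12\int q\dd\Gamma .
\end{equation}
We shall apply this to functions $q_n\in{\cal Q}$ such that
\begin{equation}\label{qn}
F(q_n)-\frac12\int q_n\dd\Gamma\longrightarrow I_\kappa,\qquad
\limsup_{n\to\infty}\int q_n\dd\Gamma\le b .
\end{equation}
To construct them, take a symmetric Lebesgue null set $S$ that contains
$\partial B$ and carries the singular part of $\Gamma$. The functions
$\min\{n,(1/f-1)^+\}\,{\bf 1}_{B\setminus S}$ satisfy \eqref{qn} by monotone
convergence. They can be approximated in $L^1({\rm d}\xi+\Gamma)$ by elements
of ${\cal Q}$, and this preserves \eqref{qn}.

Next we express $R_z(q)$ through a Gaussian field. Let $p\ge0$ be continuous,
even and zero outside $[-\frac12,\frac12]^d$. By a {\sl field with weight}
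$p$ we mean a centered real Gaussian field on the torus
$\mathbb T=(\RR/M\ZZ)^d$ with covariance
$$
M^{-d}\sum_{j\in\ZZ^d,\ j\ne0}p(j/M)\,e^{2\pi i j\cdot(x-y)/M}.
$$
It is a trigonometric polynomial of degree less than $M/2$ in each variable.
Let $\varphi$ be a field with weight $b\,q(\kappa u)$, independent of $X$.
Given $X$, the sum $\sum_{x\in X\cap C_L}\varphi(\kappa x)$ has variance
$Q_L(q)$. The formula for the characteristic functional of the Poisson process
therefore gives, with $a=z/b$,
\begin{equation}\label{SG}
\Ex_z\,e^{-Q_L(q)/2}
=\Ex\exp\Bigl\{a\int_{\mathbb T}(e^{i\varphi}-1)\Bigr\}
\le\Ex\exp\Bigl\{-a\int_{\mathbb T}(1-\cos\varphi)\Bigr\}.
\end{equation}
We cannot expand the cosine, since $q$ may be arbitrarily large. Instead we
compare the exponent with a truncated square, which the next lemma controls
for weights of any size.

\begin{lemma}\label{L2}
If $g$ is a field with weight $p$ and $w\ge0$, then
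$$
\limsup_{M\to\infty}M^{-d}\ln\Ex\exp\Bigl\{-\int_{\mathbb T}
\min\bigl(\tfrac12g^2,w\bigr)\Bigr\}\le\ln\bigl(e^{-F(p)}+e^{-w}\bigr).
$$
\end{lemma}

\noindent{\bf Proof.} The integral is the average, over shifts in $[0,1)^d$,
of the sums over the shifted grid $\mathbb G=(\ZZ/M\ZZ)^d$. By Jensen's
inequality and stationarity, the expectation is at most
$$
\Ex\prod_{x\in\mathbb G}\bigl(e^{-g(x)^2/2}+e^{-w}\bigr)
=\sum_{A\subset\mathbb G}e^{-w(M^d-|A|)}\det(1+K_A)^{-1/2}.
$$
Here $K$ is the covariance matrix of $g$ on $\mathbb G$, and $K_A$ is its
principal submatrix on $A$. The matrix $K$ is circulant, and its nonzero
eigenvalues are the nonzero numbers $p(j/M)$, $j\ne0$. So all diagonal entries
of the matrix $\ln(1+K)$ equal
$$
2F_M=M^{-d}\sum_{j\ne0}\ln(1+p(j/M)).
$$
Let $(e_k)$ be an orthonormal eigenbasis of $K_A$, extended by zero outside
$A$. By concavity of the logarithm,
$$
\ln\det(1+K_A)=\sum_k\ln\langle e_k,(1+K)e_k\rangle
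\ge\sum_k\langle e_k,\ln(1+K)\,e_k\rangle=2|A|F_M .
$$
The sum over $A$ is thus at most $(e^{-F_M}+e^{-w})^{M^d}$, and
$F_M\to F(p)$. \hfill$\Box$

\begin{lemma}\label{L3}
For every $q\in{\cal Q}$ there is $z\ge1$ such that
$$
R_z(q)-(z-1-\ln z)\ge\Phi(F(q))-\Delta(b)+0.9\,b .
$$
\end{lemma}

\noindent{\bf Proof.} Let $z\ge1$ and $a=z/b$. Restrict $\varphi$ to a circle
of $\mathbb T$ parallel to the first axis, and denote by a prime the
derivative in $x_1$. Unless $\varphi$ is constant there, $\varphi''$ has fewer
than $M$ zeros. Hence the set $\{|\varphi'|>8a\}$ is a union of at most $2M$
intervals, on each of which $\varphi'$ is monotone and of one sign. On such an
interval the second mean value theorem gives van der Corput's bound
$$
\Bigl|\int\cos\varphi\dd x_1\Bigr|
=\Bigl|\int\frac{{\rm d}\sin\varphi}{\varphi'}\Bigr|\le\frac2{8a}.
$$
Put $g=\varphi'/(8a)$ and integrate over the other coordinates. We get
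$$
a\int_{\mathbb T}(1-\cos\varphi)\ge a\,{\rm meas}\{|g|>1\}-\frac{M^d}2
\ge\int_{\mathbb T}\min\bigl(\tfrac12g^2,a\bigr)-M^d .
$$
The field $g$ has weight $p(u)=t(u)^2q(\kappa u)$, where
$t(u)=|2u_1|\,\pi b^{3/2}/(8z)$. Note that
\begin{equation}\label{log}
\tfrac12\ln(1+t^2q)\ge\tfrac12\ln(1+q)-\ln^+(1/t).
\end{equation}
The integral of $\ln(1/|2u_1|)$ over $[-\frac12,\frac12]$ is 1, and
$\ln(8/\pi)<1$. Therefore
$$
bF(p)\ge F_*-b\ln z,\qquad\text{where}\quad
F_*=F(q)-b\Bigl(2+\frac32\ln^+\frac1b\Bigr).
$$
Now \eqref{SG} and Lemma~\ref{L2} give
$$
R_z(q)\ge\min(F_*-b\ln z,\;z)-b\,(1+\ln2).
$$
If $F_*\le1$, take $z=1$. Otherwise define $z>1$ by $z+b\ln z=F_*$. Then
$F_*\le z(1+b/e)$, so that $\ln z\ge\ln F_*-b/e$. In both cases
$$
R_z(q)-(z-1-\ln z)\ge\Phi(F_*)-b\,(1+\ln2+e^{-1}).
$$
The function $\Phi$ is 1-Lipschitz on $\RR$, and $3+\ln2+e^{-1}<4.1$. The
lemma follows. \hfill$\Box$

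\bigskip

Lemma~\ref{L3}, together with \eqref{var} and \eqref{qn}, proves \eqref{main}.

For \eqref{fine} we need to know more. If $\cos\varphi$ is close to 1 on
average, then $\varphi$ should stay near a single multiple of $2\pi$ over long
stretches. We have to rule out frequent quick passages from one multiple to
another. Fix $\delta\in(0,1)$ and $\ell\ge1$. For a function $\varphi$ of one
variable, call $x$ {\sl good} if ${\rm dist}(\varphi(y),2\pi\ZZ)\le\delta$ for
all $y\in[x-\ell,x+\ell]$, and {\sl bad} otherwise.

\begin{lemma}\label{L4}
There is $C_0=C_0(\delta,\ell)$ such that, for every real trigonometric
polynomial $\varphi$ of period $M$ and degree less than $M/2$,
$$
{\rm meas}\{x\in[0,M):\ x\text{ is bad}\}
\le\delta M+C_0\int_0^M(1-\cos\varphi).
$$
\end{lemma}

\noindent{\bf Proof.} The case of constant $\varphi$ is clear. Otherwise
$\varphi'$ has fewer than $M$ complex zeros $\omega$ per period, counted with
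multiplicity. Remove the points $x$ that lie within $\delta/4$ of the real
part of a zero. Their measure is at most $\delta M/2$ per period. The integral
of $\Sigma(x)=\sum_\omega|\omega-x|^{-2}$ over the rest of the period is at
most $8M/\delta$. So $\Sigma(x)\le16/\delta^2$ outside an exceptional set of
measure at most $\delta M$.

At a non-exceptional point $x$, Hadamard's factorization reads
$$
\varphi'(x+y)=c\,e^{\beta y}h(y),\qquad
h(y)=\prod_\omega\Bigl(1-\frac y{\omega-x}\Bigr)e^{y/(\omega-x)},
$$
with real $c\ne0$ and real $\beta$. Since $|(1-u)e^u|\le e^{|u|^2/2}$, we have
$|h(y)|\le\exp(8|y|^2/\delta^2)$ for complex $y$. Also $h(0)=1$.

We claim that there is $\eta=\eta(\delta,\ell)>0$ such that every
non-exceptional $x$ with $\int_{x-\ell-1}^{x+\ell+1}(1-\cos\varphi)\le\eta$ is
good. The lemma then follows from Markov's inequality.

Suppose the claim is false. After translations, there are polynomials
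$\varphi_n$ for which $0$ is bad and non-exceptional, while
$\int_{-\ell-1}^{\ell+1}(1-\cos\varphi_n)\to0$. Write
$\varphi_n'(y)=c_ne^{\beta_ny}h_n(y)$. By reflection we may assume
$\beta_n\ge0$. By Montel's theorem we may assume that $h_n$ converges locally
uniformly to an entire function $h$ with $h(0)=1$. Choose a closed interval
$J\subset[\ell,\ell+1]$ of positive length free of zeros of $h$, and put
$m_n=\min_J|\varphi_n'|$. Since $e^{\beta_ny}$ is nondecreasing, for large $n$
we have $\max_{[-\ell,\ell]}|\varphi_n'|\le Cm_n$, and the total variation of
$1/\varphi_n'$ on $J$ is at most $C/m_n$. Here $C$ does not depend on $n$.
Integration by parts gives, for every integer $k\ge1$,
$$
\Bigl|\int_J\cos k\varphi_n\Bigr|\le\frac{C+2}{k\,m_n}.
$$
The left side tends to $|J|$, because $1-\cos ky\le k^2(1-\cos y)$. As $k$ is
arbitrary, $m_n\to0$. So the oscillation of $\varphi_n$ on $[-\ell,\ell]$
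tends to zero. Since $\int_{-\ell}^{\ell}(1-\cos\varphi_n)\to0$, the point $0$
is good for large $n$, a contradiction. \hfill$\Box$

\begin{lemma}\label{L5}
For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$,
such that $b\le\eta$ and $F(q)\le\eta$ imply
$$
R_1(q)\ge(1-\varepsilon)F(q)-\varepsilon b .
$$
\end{lemma}

\noindent{\bf Proof.} Now $a=1/b$. Let ${\cal T}$ be the identity minus the
convolution in $x_1$ with the kernel $\ell^{-1}(1-|x_1|/\ell)^+$. With
$\sinc y=y^{-1}\sin y$, its symbol is $t(u)=1-\sinc^2(\pi\ell u_1)\in[0,1]$.
So ${\cal T}$ is a contraction of $L^2(\mathbb T)$ that annihilates constants.

Define good and bad points along the circles parallel to the first axis. Let
$\tilde\varphi$ be the difference between $\varphi$ and the nearest multiple
of $2\pi$ where this difference is at most $\delta$ in absolute value, and let
$\tilde\varphi=0$ elsewhere. Within distance $\ell$ of a good point the
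nearest multiple is constant, by continuity. Hence
${\cal T}\varphi={\cal T}\tilde\varphi$ at good points, and
$$
\int_{\rm good}({\cal T}\varphi)^2\le\int_{\mathbb T}\tilde\varphi^2
\le\frac2{1-\delta}\int_{\mathbb T}(1-\cos\varphi).
$$
Put $g=(1-\delta)\sqrt a\,{\cal T}\varphi$ and $w=F(q)/b+\ln(1/\delta)$. If
$\eta$ is small enough in terms of $\delta$ and $\ell$, then
$C_0w\le\delta a$. We bound $\min(\frac12g^2,w)$ by $\frac12g^2$ at good
points and by $w$ at bad points. With Lemma~\ref{L4} this gives
$$
\int_{\mathbb T}\min\bigl(\tfrac12g^2,w\bigr)
\le a\int_{\mathbb T}(1-\cos\varphi)+\delta wM^d .
$$
The field $g$ has weight $p(u)=(1-\delta)^2t(u)^2q(\kappa u)$. By \eqref{log},
$$
\frac{F(q)}b-r\le F(p)\le\frac{F(q)}b,\qquad
r=\ln\frac1{1-\delta}+\frac1\ell\int_\RR\ln\frac1{1-\sinc^2\pi y}\dd y ,
$$
and the last integral is finite. In particular $e^{-w}\le\delta e^{-F(p)}$.
From \eqref{SG} and Lemma~\ref{L2} we obtain
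$$
R_1(q)\ge b\,\bigl(F(p)-\delta-\delta w\bigr)
\ge(1-\delta)F(q)-b\Bigl(r+\delta+\delta\ln\frac1\delta\Bigr).
$$
It remains to choose $\delta$ small and $\ell$ large. \hfill$\Box$

\bigskip

Take $\eta$ from Lemma~\ref{L5} for $\varepsilon/2$, and let $b\le\eta/2$. If
$I_\kappa\le\eta/2$, then $F(q_n)\le\eta$ for large $n$. So \eqref{var} with
$z=1$ and \eqref{qn} give
$H\ge(1-\varepsilon/2)I_\kappa-\frac34\varepsilon b$, which implies
\eqref{fine}. If $I_\kappa>\eta/2$, then \eqref{fine} follows from
\eqref{main} as soon as $\Delta(b)\le\varepsilon\Phi(\eta/2)$.
Theorem~\ref{T1} is proved.

\section{Least Favorable Alternatives}

We consider two classes of ergodic processes satisfying Condition ${\cal A}$.
For $I>0$, the class ${\scr C}_\kappa(I)$ consists of those with
$I_\kappa\ge I$. It prescribes only the total amount of suppression. The
second class prescribes its shape. Call {\sl profile} a continuous even
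function $s:\RR^d\to(0,1]$ equal to 1 outside $[-\frac12,\frac12]^d$. The
class ${\scr S}_\kappa(s)$ consists of the processes with
$$
\Gamma({\rm d}\xi)\le s(\xi/\kappa)\dd\xi\qquad\text{on }B .
$$

\begin{theorem}\label{T2}
For every $I>0$ and every profile $s$,
\begin{equation}\label{inf}
\lim_{\kappa\to0}\ \inf_{{\scr C}_\kappa(I)}H=\Phi(I),\qquad
\lim_{\kappa\to0}\ \kappa^{-d}\inf_{{\scr S}_\kappa(s)}H=\int G(s(u))\dd u .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} The lower bounds follow from \eqref{main} and
\eqref{fine}. For the upper bounds we use tilings. Let $\mu$ be the law of a
point process in $C_L$ whose number of points has mean $L^d$ and finite
variance. Tile $\RR^d$ with independent copies and apply a shift uniform in
$C_L$. The resulting process satisfies ${\cal A}$. It is ergodic, being a
factor of the suspension of a Bernoulli shift. Moreover
\begin{equation}\label{tile}
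H\le L^{-d}D\bigl(\mu\,\|\,\Pi_1^{(L)}\bigr),\qquad
f(\xi)=L^{-d}\Var_\mu\hat X_L(\xi).
\end{equation}
The singular part of $\Gamma$ consists of atoms of mass
$L^{-2d}|\Ex_\mu\hat X_L(\xi)|^2$ at the points $\xi\ne0$ of $L^{-1}\ZZ^d$.
The bound on $H$ follows from convexity and additivity of the divergence. The
formulas for $\Gamma$ follow by splitting the variance of a linear statistic
according to the value of the shift.

\medskip

{\sl The class ${\scr C}_\kappa(I)$.} Fix $\delta>0$ and put
$$
\theta=\min(1,1/I),\qquad E=I/b+1,\qquad L=\lceil\kappa^{-d-2}\rceil,\qquad
N=L^d .
$$
We shall place all the points in the box $V=[0,\theta L)\times[0,L)^{d-1}$.

First we approximate the functions $e^{-2\pi i\xi\cdot x}$, $\xi\in B$, on $V$
by a space of small dimension, using the sampling series of Helms and Thomas
\cite{HT}. Let $\nu=(1+\delta)\kappa$ and $r=\lceil2E\rceil$. For real $x$ and
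$|\xi|\le\kappa/2$, the function
$y\mapsto e^{-2\pi i\xi y}\sinc^r(\pi\delta\kappa(x-y)/r)$ is square
integrable and has spectrum in $[-\nu/2,\nu/2]$. The sampling theorem at $y=x$
gives
$$
e^{-2\pi i\xi x}=\sum_{j\in\ZZ}e^{-2\pi i\xi j/\nu}\,k(x-j/\nu),\qquad
k(y)=\sinc(\pi\nu y)\,\sinc^r\frac{\pi\delta\kappa y}r .
$$
With $y_0=er/(\pi\delta\kappa)$ we have $|k(y)|\le e^{-r}(y_0/|y|)^r$. So the
absolute values of the terms with $|x-j/\nu|>y_0$ add up to at most
$C_\delta e^{-r}$. Also $y_0=o(L)$ as $\kappa\to0$. Taking products over the
coordinates, we get a space $W$ of real bounded functions on $V$, of dimension
$$
n\le(1+\delta)^d\,\theta\,bL^d\,(1+o(1)),
$$
with the following property. For all $\xi\in B$, the real and imaginary parts
of $e^{-2\pi i\xi\cdot x}$ are within $Ce^{-2E}$ of $W$ in the uniform norm,
where $C=C(\delta,d)$.

A configuration of $N$ points in $V$ defines, by summation, a linear
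functional on $W$ of norm at most $N$. The ball of radius $N$ in the dual
space can be covered by at most $(3Ne^E)^n$ balls of radius $e^{-E}$. For one
of these balls, the event
$$
A=\{\text{$C_L$ has $N$ points, all in $V$, with functional in this ball}\}
$$
satisfies
$$
\Pi_1^{(L)}(A)\ge\frac{e^{-N}N^N}{N!}\;\theta^N\,(3Ne^E)^{-n}.
$$
Let $\mu=\Pi_1^{(L)}(\,\cdot\mid A)$. Since $\ln N=o(E)$ and $bE\to I$,
\eqref{tile} gives
$$
H\le\ln\frac1\theta+(1+\delta)^d\,\theta I+o(1).
$$
On $A$, for small $\kappa$ and each $\xi\in B$, the variable $\hat X_L(\xi)$
stays within $4e^{-E}+2CNe^{-2E}\le5e^{-E}$ of a constant. Hence
$f\le e^{-2E}$ on $B$, and $I_\kappa\ge b\,(E-\frac12)>I$. Letting
$\delta\to0$ and using \eqref{Phi}, we obtain the first limit.

\medskip

{\sl The class ${\scr S}_\kappa(s)$.} Fix $\delta>0$. Choose a continuous even
function $\sigma:\RR^d\to(0,1]$, equal to 1 outside a compact set, with
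$\sigma<s$ on $[-\frac12,\frac12]^d$ and $\int G(\sigma)<\int G(s)+\delta$.
The Fej\'er means
$$
\sigma_M(u)=\sum_{j\in\ZZ^d}\sigma(j/M)\prod_{l=1}^d\sinc^2\pi(Mu_l-j_l)
$$
converge to $\sigma$ uniformly. Fix $M$ so large that $\sigma_M<s$ on
$[-\frac12,\frac12]^d$ and $M^{-d}\sum_jG(\sigma(j/M))<\int G(s)+\delta$.

Put $L=M/\kappa$. For the Poisson process of intensity $z$ in $C_L$, let
$$
\zeta(u)=\frac{\hat X_L(\kappa u)-\Ex_z\hat X_L(\kappa u)}{\sqrt{zL^d}} .
$$
Let $\mu$ have, with respect to $\Pi_z^{(L)}$, a density proportional to
$$
\exp\Bigl\{-\frac12\sum_{j\in\ZZ^d}\Bigl(\frac1{\sigma(j/M)}-1\Bigr)
|\zeta(j/M)|^2\Bigr\}.
$$
The sum has a fixed finite number of nonzero terms, and $\Ex_z|\zeta|^2=1$. By
Jensen's inequality the density is bounded uniformly in $\kappa$ and $z$. The
mean number of points under $\mu$ is therefore $zL^d+O(\sqrt{zL^d})$. It is
continuous in $z$, so for small $\kappa$ it equals $L^d$ for some
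$z=1+o(1)$. We take this $z$. Then
$D(\mu\|\Pi_1^{(L)})\le D(\mu\|\Pi_z^{(L)})$.

Let $\kappa\to0$. Under $\Pi_z^{(L)}$, the finite-dimensional laws of
$\zeta(u)$ converge to those of the Fourier transform, at the point $Mu$, of
white noise on the unit cube. The fourth moments stay bounded. In the limit,
the change of measure multiplies the variance of the $j$th Fourier coefficient
by $\sigma(j/M)$. Consequently
$$
D\bigl(\mu\,\|\,\Pi_z^{(L)}\bigr)\to\sum_jG(\sigma(j/M)),\qquad
\Var_\mu\zeta(u)\to\sigma_M(u).
$$
The second convergence is locally uniform, since $u\mapsto\zeta(u)$ is
Lipschitz in $L^2(\mu)$ uniformly in $\kappa$. The law $\mu$ is invariant
under translations of $C_L$ viewed as a torus, so $\Gamma$ has no atoms. By
\eqref{tile}, for small $\kappa$ the tiled process belongs to
${\scr S}_\kappa(s)$ and has $H\le\kappa^d(\int G(s)+\delta)$. This proves the
second limit. \hfill$\Box$

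\section{Periodogram Tests}

We observe $X$ in $C_L$ and test
\begin{align*}
{\scr H}_0&:\quad X\text{ is a Poisson process of intensity }1,\\
{\scr H}_1&:\quad X\text{ belongs to a given class }{\scr C}.
\end{align*}
A family of critical regions $A_L$ is {\sl consistent} if $\Pb(A_L)\to1$ for
each process in ${\scr C}$. Its {\sl exponent} is
$\liminf(-L^{-d}\ln\Pi_1^{(L)}(A_L))$. The {\sl minimax exponent}
${\cal E}({\scr C})$ is the supremum of the exponents of consistent families.
Since
$$
D\bigl(\Pb^{(L)}\,\|\,\Pi_1^{(L)}\bigr)
\ge-\Pb(A_L)\ln\Pi_1^{(L)}(A_L)-\ln2,
$$
we always have
\begin{equation}\label{stein}
{\cal E}({\scr C})\le\inf_{\scr C}H .
\end{equation}
If $\kappa L$ is not an integer, the tests below use the observations in the
cube of side $\lfloor\kappa L\rfloor/\kappa$.

\begin{theorem}\label{T3}
For every $I>0$ and every profile $s$,
$$
\lim_{\kappa\to0}{\cal E}({\scr C}_\kappa(I))=\Phi(I),\qquad
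\lim_{\kappa\to0}\kappa^{-d}\,{\cal E}({\scr S}_\kappa(s))=\int G(s(u))\dd u .
$$
The second limit is attained by the critical regions
\begin{equation}\label{test}
\Bigl\{Q_L(q)\le bL^d\Bigl(\int(1-s(u))\dd u+\kappa\Bigr)\Bigr\},\qquad
q(\xi)=\frac1{s(\xi/\kappa)}-1 .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} The upper bounds follow from \eqref{inf} and
\eqref{stein}.

On ${\scr S}_\kappa(s)$ we have $\int q\dd\Gamma\le b\int(1-s)$, so the test
\eqref{test} is consistent by Lemma~\ref{L1}. By Markov's inequality its
exponent is at least $R_1(q)-\frac b2(\int(1-s)+\kappa)$. Here
$F(q)=\frac b2\int\ln(1/s)$. By Lemma~\ref{L5} the exponent is at least
$b\,(\int G(s)-o(1))$.

For ${\scr C}_\kappa(I)$, take a sequence $(q_i)$ that is dense, in the
uniform norm, in $\{q\in{\cal Q}:F(q)>I-0.05\,b\}$. Let $z_i$ be given by
Lemma~\ref{L3}, and put
$$
A_{i,L}=\bigl\{Q_L(q_i)\le1.5\,bL^d,\quad
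X(C_L)\ln z_i\ge L^d(\ln z_i-0.1\,b)\bigr\}.
$$
The density of $\Pi_1^{(L)}$ with respect to $\Pi_z^{(L)}$ is
$e^{(z-1)L^d}z^{-X(C_L)}$. So the exponent of $A_{i,L}$ is at least
$$
R_{z_i}(q_i)-(z_i-1-\ln z_i)-0.85\,b\ \ge\ \Phi(I)-\Delta(b).
$$
The regions $A_L=\bigcup_{i\le k_L}A_{i,L}$ satisfy the same bound if
$k_L\to\infty$ slowly enough. By \eqref{qn}, each process in
${\scr C}_\kappa(I)$ has $\int q_i\dd\Gamma<1.5\,b$ for some $i$. For this
$i$, Lemma~\ref{L1} and the ergodic theorem give $\Pb(A_{i,L})\to1$. Hence
$A_L$ is consistent. \hfill$\Box$

\section{The Likelihood Ratio Test on the Line}

Let $d=1$ and $X_t=X((0,t])$. For $v>0$, let ${\scr V}(v)$ be the class of
ergodic processes satisfying ${\cal A}$ for which
$$
\sup_{t>0}\Var X_t<\infty,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\Var X_t\dd t\le2v .
$$
This class keeps the bounded variance of a self-correcting process and assumes
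nothing about the intensity. With $n$ running over the integers and
$\max\emptyset=0$, put
$$
U_n=\min_{c\in\RR}\frac1n\int_0^n(t-X_t-c)^2\dd t,\qquad
\Lambda_T=\max\Bigl\{\frac n{8U_n}:\ 1\le n\le T,\ X_n=n\Bigr\}.
$$
In \cite{DK} the maximal log-likelihood ratio is approximated by a statistic
written there as $\Delta_T^2/(2J_T)$. At a time $n$ with $X_n=n$, that
statistic is $n/(8U_n)$ computed with $c=0$. So $\Lambda_T$ is a centered
version of it, evaluated when the stress returns to its initial value.

\begin{theorem}\label{T4}
Under ${\scr H}_0$, for all $T,r>0$,
\begin{equation}\label{size}
\Pb\{\Lambda_T\ge r\}\le T\,(1+4r)\,e^{-r}.
\end{equation}
For every process in ${\scr V}(v)$, $\liminf\Lambda_T/T\ge1/(8v)$ almost
surely, and
$$
H\ge{\cal E}({\scr V}(v))\ge\frac1{8v}.
$$
As $v\to\infty$, the class ${\scr V}(v)$ contains a stationary process of
Example 1 with $H=(1+o(1))/(8v)$. Hence $8v\,{\cal E}({\scr V}(v))\to1$.
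\end{theorem}

\noindent{\bf Proof.} {\sl The size.} Given $X_n=n$, the event times divided
by $n$ may be treated as independent uniform points $x_1,\dots,x_n$ of
$\RR/\ZZ$. Put $\rho_j=\sum_ke^{-2\pi ijx_k}$. By Parseval's identity,
$2\pi^2U_n=\sum_{j\ge1}|\rho_j|^2/j^2$. For $a\ge0$ let
$$
{\cal U}=\frac{2\pi^2a}n\,U_n={\rm const}+\sum_{k<l}\Psi(x_k-x_l),
$$
where $\Psi$ is periodic and equals $2\pi^2an^{-1}(x^2-x+\frac16)$ on
$[0,1]$. Let $Z(a)$ be the integral of $e^{-{\cal U}}$ over $(\RR/\ZZ)^n$, and
let $\langle\cdot\rangle$ be the mean with density $e^{-{\cal U}}/Z(a)$.

We reproduce Mermin's argument \cite{Mer} in this setting. Fix $j\ge1$ and put
$u_k=e^{2\pi ijx_k}$, ${\cal D}=\sum_ku_k\,\partial/\partial x_k$ and
$$
\Xi=\sum_{k<l}\Psi'(x_k-x_l)(u_k-u_l)-2\pi ij\sum_ku_k .
$$
Integration by parts gives $\langle{\cal D}h\rangle=\langle h\,\Xi\rangle$ for
Lipschitz functions $h$. With $h=\rho_j$ we get
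$\langle\rho_j\Xi\rangle=-2\pi ijn$. The function $\Xi$ is Lipschitz too,
because $u_k-u_l$ vanishes where $\Psi'$ jumps. With $h=\overline\Xi$ we get
$$
\langle|\Xi|^2\rangle=\frac{4\pi^2a}n\Bigl\langle\sum_{k<l}|u_k-u_l|^2
\Bigr\rangle+4\pi^2j^2n\le4\pi^2n\,(a+j^2).
$$
By the Cauchy--Schwarz inequality,
$\langle|\rho_j|^2\rangle\ge nj^2/(a+j^2)$. Therefore
$-(\ln Z)'(a)\ge\sum_{j\ge1}(a+j^2)^{-1}$. Integrating, and writing
$y=\pi\sqrt a$, we find
$$
\Ex\bigl(e^{-2y^2U_n/n}\mid X_n=n\bigr)
\le\prod_{j\ge1}\Bigl(1+\frac a{j^2}\Bigr)^{-1}=\frac y{\sinh y}
\le(1+2y)\,e^{-y}.
$$
Markov's inequality with $y=2r$ and summation over $n$ give \eqref{size}.

\medskip

{\sl The power.} Let $X\in{\scr V}(v)$. We use the standard representation of
such a process by a stationary stress (cf.\ \cite{AizGL}). Let $Y_0$ be a weak
limit point in $L^2$ of $T^{-1}\int_0^T(X_s-s)\dd s$ as $T\to\infty$. Shifting
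the process by $t$ changes this average by $t-X_t+o(1)$ in $L^2$. Hence
$Y_t=Y_0+t-X_t$ is stationary and ergodic. As $\Var X_t=\Ex(Y_t-Y_0)^2$, the
time average of $\Var X_t$ tends to $2\Var Y_0$. So $\Var Y_0\le v$, and
$U_n\to\Var Y_0$ almost surely.

For integer $n$ the difference $Y_n-Y_0$ is an integer. Thus $X_n=n$ if and
only if $\lfloor Y_n\rfloor=\lfloor Y_0\rfloor$. By Birkhoff's theorem, a
stationary integer-valued sequence takes its initial value with an almost
surely positive limiting frequency. So the last $n\le T$ with $X_n=n$ is
$T(1+o(1))$, and $\liminf\Lambda_T/T\ge1/(8v)$. For $0<r<1/(8v)$, the regions
$\{\Lambda_T\ge rT\}$ are therefore consistent, and their exponent is at least
$r$ by \eqref{size}. The bound on $H$ follows from \eqref{stein}.

\medskip

{\sl The least favorable process.} The generator ${\cal L}$ of the stress in
Example~1 satisfies
$$
{\cal L}e^{sy}=se^{sy}-(1-e^{-s})\,e^{(s+\vartheta)y}.
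$$
For $s>0$ and for $s<-\vartheta$, the right side is at most $C-ce^{sy}$ with
some $c>0$. By the Foster--Lyapunov criterion there is an ergodic invariant
law, and it has all exponential moments (cf.\ \cite{VO}). Under this law put
$K(s)=\ln\Ex e^{sY_0}$. Stationarity gives
$$
K(s+\vartheta)-K(s)=\ln\frac s{1-e^{-s}}=\frac s2+O(s^2).
$$
In particular $K(\vartheta)=K(0)=0$, so the intensity is 1. Summation gives
$K(n\vartheta)=n(n-1)\vartheta/4+O(|n|^3\vartheta^2)$ for integers $n$ with
$|n|\vartheta\le1$. As $K$ is convex, $K(y\sqrt\vartheta)\to y^2/4$ locally
uniformly when $\vartheta\to0$. Convergence of moment generating functions
implies locally uniform convergence of their derivatives. So
$\vartheta K''(s)\to\frac12$ uniformly in $s\in[0,\vartheta]$, and
$\Var Y_0\sim1/(2\vartheta)$. Conditioning on $Y_0$ and using the likelihood
ratio formula for counting processes, we get
$$
H\le\Ex\bigl[\vartheta Y_0e^{\vartheta Y_0}-e^{\vartheta Y_0}+1\bigr]
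=\vartheta K'(\vartheta)=\int_0^\vartheta sK''(s)\dd s\sim\frac\vartheta4 .
$$
For a suitable $\vartheta\sim1/(2v)$ the process belongs to ${\scr V}(v)$ and
has $H\le(1+o(1))/(8v)$. \hfill$\Box$

\section{Discussion}

\noindent{\bf Remark 1.} Only the values $f<1$ enter $I_\kappa$, and this is
unavoidable. Tile the space with unit cubes. In each of them take, with
probability $m^{-3/2}$, a Poisson process of intensity $m$. Otherwise take the
Poisson process whose intensity makes the overall mean equal to 1. By
\eqref{tile}, $H=O(m^{-1/2}\ln m)\to0$ as $m\to\infty$, while $f\to\infty$
almost everywhere. So an excess of fluctuations can be almost free in entropy,
whereas a deficit cannot.

\bigskip\noindent
{\bf Remark 2.} The processes constructed for ${\scr C}_\kappa(I)$ may have
atoms in their spectrum, but the logarithmic branch of $\Phi$ does not depend
on this. Restrict such a process to a cube of side $L'$ and tile again. The
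mean measure of the new tile is uniform, so the new spectrum is absolutely
continuous. Its density is a Fej\'er mean of $\Gamma$, which tends to $f$
almost everywhere as $L'\to\infty$. By Fatou's lemma the inequality
$I_\kappa>I$ is preserved for large $L'$. By \eqref{tile} the entropy is at
most $H+o(1)$.

\bigskip\noindent
{\bf Remark 3.} The inequality \eqref{main} holds for every band, but we prove
its sharpness only as $\kappa\to0$, and we do not claim that $\Delta(b)$ is
the best error term. For profiles with zeros, the lower bounds of
Theorems~\ref{T2} and~\ref{T3} remain true, as one sees by replacing $s$ with
$\max(s,\delta)$ and letting $\delta\to0$. Our construction does not give the
matching upper bound in that case.

\bigskip\noindent
{\bf Remark 4.} The optimality in Theorems~\ref{T3} and~\ref{T4} concerns the
exponential rate of the size, among tests consistent at each fixed alternative
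of the class. It says nothing about the power at a fixed level against
contiguous alternatives, which is the criterion used in \cite{DK} for a known
feedback function.

\end{document}
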